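# A Short Proof of Solvability and Convergence for a System of Nonlinear Variational Inclusions with $H_{h,\eta}$-Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Liu, Ume, and Kang on a system of two variational inclusions with strongly $H_{h,\eta}$-monotone operators in a Hilbert space. Under Lipschitz and monotonicity assumptions and a smallness condition on the constants, a single contraction estimate shows that the solution exists and is unique. The same estimate shows that the explicit and implicit Mann iterations converge when the errors are summable and the steps are bounded away from zero. The coupling operators need not be monotone. The printed statement of the original theorem differs in two places from the one used in its proof. We prove the latter and show by examples that both corrections are needed.

## 1. Introduction

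Systems of variational inequalities and inclusions are commonly treated by turning them into fixed point problems. Verma [2] did this with projections, and Nie et al. [3] with resolvents. Fang, Huang, and Thompson [4] used the resolvents of $(H,\eta)$-monotone operators, and related systems were studied in [5, 6]. Liu, Ume, and Kang [1] moved the strong monotonicity assumption from the single-valued part of the resolvent to the set-valued part. Their Theorem 4.4 gives unique solvability of system (4.1) below and convergence of a Mann iteration with errors. Their Theorem 4.5 treats an implicit iteration.

The only earlier proof of these theorems known to us is the one in [1]. It constructs two relaxation parameters that make an auxiliary operator contractive in the sum norm. It then repeats the estimate for the explicit iteration, for the solvability of the implicit step, and for the implicit iteration, and it concludes with a lemma of Liu [7].

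The aim of this paper is to obtain both theorems from one estimate. Two observations make this possible.

1. The strong monotonicity of the coupling operators does not help. The triangle inequality alone gives a constant at least as small as the one derived from it in [1].
2. In a weighted maximum norm the fixed point operator itself is a contraction, and each coordinate may be relaxed with its own step. The two iterations then satisfy the same telescoping inequality, so the auxiliary operator and Liu's lemma are unnecessary.

The resulting Theorem 4.3 has weaker hypotheses than the theorems of [1], once two misprints in their statement are corrected. These corrections are specified before Corollary 4.4. Without them the statement is false.

The tools are classical. The fixed point formulation and the resolvent estimate come from [1], following [4]. Componentwise Lipschitz estimates for systems go back to Perov [8]; see also Precup [9]. Their reduction to Banach's principle by a weighted maximum norm is well known, and a recent account is given by Ćwiszewski and Kryszewski [10, Section 2]. The use of this norm for coordinatewise iterations is standard in parallel computation [11]. Our contribution is the shorter argument, the weaker hypotheses, and the counterexamples.

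Section 2 contains the definitions, and Section 3 the one property of resolvents that is needed. Section 4 proves the main theorem, deduces the theorems of [1], and ends with the examples.

## 2. Preliminaries

Let $H\neq\{0\}$ be a real Hilbert space. All Lipschitz and monotonicity constants are positive, and $L_g$ denotes a Lipschitz constant of $g:H\to H$. The inequalities below are required for all $x,y,z\in H$.

**Definition 2.1.** Let $\eta:H\times H\to H$, $h:H\to H$, and $M:H\to2^H$.

1. $\eta$ is *Lipschitz continuous* with constant $L_\eta$ if $\|\eta(x,y)\|\le L_\eta\|x-y\|$.
2. $h$ is *$\eta$-monotone* if $\langle h(x)-h(y),\eta(x,y)\rangle\ge0$.
3. $M$ is *strongly $H_{h,\eta}$-monotone* with constant $r$ if $(h+\rho M)(H)=H$ for all $\rho>0$ and
$$\langle u-v,\eta(x,y)\rangle\ge r\|x-y\|^2\qquad\text{for } u\in M(x),\ v\in M(y).$$

**Definition 2.2.** Let $a,f,g,F:H\to H$ and $N:H\times H\to H$.

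1. $f$ is *strongly monotone* with constant $\alpha$ if $\langle f(x)-f(y),x-y\rangle\ge\alpha\|x-y\|^2$.
2. $g$ is *relaxed Lipschitz* with constant $\beta$ if $\langle g(x)-g(y),x-y\rangle\le-\beta\|x-y\|^2$.
3. $N$ is *Lipschitz continuous in the first argument* with constant $L$ if $\|N(x,z)-N(y,z)\|\le L\|x-y\|$.
4. $N$ is *strongly monotone with respect to $a$ and $F$ in the first argument* with constant $\gamma$ if
$$\langle N(a(x),z)-N(a(y),z),F(x)-F(y)\rangle\ge\gamma\|x-y\|^2.$$

The last two notions are defined in the same way for the second argument.

The only result that we use without proof is Banach's principle: a self-map of a Banach space with Lipschitz constant less than $1$ has exactly one fixed point.

## 3. The Resolvent of a Strongly $H_{h,\eta}$-Monotone Operator

The following lemma combines Theorems 3.1(ii) and 3.3 of [1] in the case that we need.

**Lemma 3.1.** *Let $\eta$ be Lipschitz continuous with constant $L_\eta$, let $h$ be $\eta$-monotone, and let $M$ be strongly $H_{h,\eta}$-monotone with constant $r$. For every $\rho>0$, the resolvent $(h+\rho M)^{-1}$ is a single-valued map on all of $H$ with Lipschitz constant $L_\eta/(\rho r)$.*

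*Proof.* The resolvent is defined everywhere because $h+\rho M$ is onto. If $u\in(h+\rho M)(x)$ and $v\in(h+\rho M)(y)$, then
$$\rho r\|x-y\|^2\le\langle u-v,\eta(x,y)\rangle\le L_\eta\|u-v\|\,\|x-y\|.$$
This gives the Lipschitz bound and, for $u=v$, single-valuedness. $\square$

## 4. A System of Nonlinear Variational Inclusions

For $i\in\{1,2\}$, fix $p_i\in H$ and $\rho_i>0$, and assume the following.

* **(H1)** The maps $a_i,b_i,f_i,g_i,h_i:H\to H$ and $\eta_i:H\times H\to H$ are Lipschitz continuous.
* **(H2)** $f_i$ is strongly monotone with constant $\alpha_i$, and $g_i$ is relaxed Lipschitz with constant $\beta_i$.
* **(H3)** $h_i$ is $\eta_i$-monotone, and $M_i:H\to2^H$ is strongly $H_{h_i,\eta_i}$-monotone with constant $r_i$.
* **(H4)** $N_i:H\times H\to H$ is Lipschitz continuous in its first and second arguments, with constants $L_{N_{i1}}$ and $L_{N_{i2}}$.

Write $F_i=f_i-g_i$. The problem is to find $(x,y)\in H\times H$ with
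$$
\begin{aligned}
p_1&\in N_1(a_1(x),b_1(y))+M_1(F_1(x)),\\
p_2&\in N_2(a_2(x),b_2(y))+M_2(F_2(y)).
\end{aligned}\tag{4.1}
$$
With $J_i=(h_i+\rho_iM_i)^{-1}$, define $T=(T_1,T_2)$ on $H\times H$ by
$$
\begin{aligned}
T_1(x,y)&=x-F_1(x)+J_1\big(h_1(F_1(x))+\rho_1p_1-\rho_1N_1(a_1(x),b_1(y))\big),\\
T_2(x,y)&=y-F_2(y)+J_2\big(h_2(F_2(y))+\rho_2p_2-\rho_2N_2(a_2(x),b_2(y))\big).
\end{aligned}
$$
The equality $u=J_i(h_i(u)+\rho_iv)$ means exactly that $v\in M_i(u)$. Hence the solutions of (4.1) are the fixed points of $T$.

Let $\sigma_n,\delta_n\in(0,1)$, and let $\xi_n,\zeta_n\in H$ satisfy $\sum_{n\ge0}(\|\xi_n\|+\|\zeta_n\|)<\infty$. Starting from any $z_0$, consider sequences $z_n=(x_n,y_n)$ with
$$
\begin{aligned}
x_{n+1}&=(1-\sigma_n)x_n+\sigma_nT_1(z_m)+\xi_n,\\
y_{n+1}&=(1-\delta_n)y_n+\delta_nT_2(z_m)+\zeta_n.
\end{aligned}\tag{4.2}
$$

**Algorithm 4.1** (explicit Mann iteration with errors). Take $m=n$ in (4.2).

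**Algorithm 4.2** (implicit Mann iteration with errors). Take $m=n+1$ in (4.2).

These are Algorithms 4.2 and 4.3 of [1]. In the former we have restored the plus signs missing before $\rho_ip_i$ and the error term $\zeta_n$.

We use the constants
$$
L_i=L_{f_i}+L_{g_i},\qquad A_1=L_{N_{11}}L_{a_1},\qquad A_2=L_{N_{22}}L_{b_2},
$$
$$
V_1=\frac{L_{\eta_1}L_{N_{12}}L_{b_1}}{r_1},\qquad V_2=\frac{L_{\eta_2}L_{N_{21}}L_{a_2}}{r_2},
$$
$$
k_i=\sqrt{1-2(\alpha_i+\beta_i)+L_i^2}+\frac{L_{\eta_i}}{\rho_ir_i}\big(L_{h_i}L_i+\rho_iA_i\big).
$$

**Theorem 4.3.** *Assume (H1)–(H4) and*
$$\max\{k_1,k_2\}<1,\qquad V_1V_2<(1-k_1)(1-k_2).\tag{4.3}$$
*Then (4.1) has a unique solution $z^*=(x^*,y^*)$, and Algorithm 4.2 is well defined. If moreover $\tau=\inf_n\min\{\sigma_n,\delta_n\}>0$, then both algorithms converge strongly to $z^*$ from every starting point.*

*Proof.* For two points $z=(x,y)$ and $z'=(x',y')$, let $\Delta$ denote the difference between the values of an expression at $z$ and at $z'$. The map $F_1$ is Lipschitz continuous with constant $L_1$ and strongly monotone with constant $\alpha_1+\beta_1$. Expanding the square gives
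$$\|\Delta x-\Delta F_1(x)\|^2\le\big(1-2(\alpha_1+\beta_1)+L_1^2\big)\|\Delta x\|^2.$$
By the triangle inequality, the argument of $J_1$ in $T_1$ changes by at most
$$(L_{h_1}L_1+\rho_1A_1)\|\Delta x\|+\rho_1L_{N_{12}}L_{b_1}\|\Delta y\|.$$
Lemma 3.1 now gives the first of the following bounds, and the second is symmetric:
$$\|\Delta T_1\|\le k_1\|\Delta x\|+V_1\|\Delta y\|,\qquad \|\Delta T_2\|\le V_2\|\Delta x\|+k_2\|\Delta y\|.$$

By (4.3), we can choose $w$ with $V_1/(1-k_1)<w<(1-k_2)/V_2$. Give $H\times H$ the complete norm $\|(x,y)\|_w=\max\{\|x\|,w\|y\|\}$. The two bounds imply
$$\|T(z)-T(z')\|_w\le c\,\|z-z'\|_w,\qquad c=\max\{k_1+V_1/w,\ k_2+wV_2\}<1.\tag{4.4}$$
Thus $T$ has a unique fixed point $z^*$. Since $\sigma_n,\delta_n<1$, the right side of (4.2) is also a contraction in $z_m$. Hence each implicit step has a unique solution.

Put $e_n=\|z_n-z^*\|_w$ and $\varepsilon_n=\|(\xi_n,\zeta_n)\|_w$. Subtract $z^*=T(z^*)$ from (4.2), and take a coordinate that attains the maximum defining $e_{n+1}$. If $s\in\{\sigma_n,\delta_n\}$ is the step of that coordinate, then (4.4) gives
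$$e_{n+1}\le(1-s)e_n+cs\,e_m+\varepsilon_n.$$
For $m=n$, the coefficient of $e_n$ is $1-(1-c)s$. For $m=n+1$, solving for $e_{n+1}$ gives the coefficient
$$\frac{1-s}{1-cs}=1-\frac{(1-c)s}{1-cs}\le1-(1-c)s$$
and an error term of at most $\varepsilon_n/(1-c)$. Since $s\ge\tau$, in both cases
$$(1-c)\tau\,e_n\le e_n-e_{n+1}+\frac{\varepsilon_n}{1-c}.$$
Summing over $n$ shows that $\sum_ne_n<\infty$. Therefore $e_n\to0$. $\square$

We next deduce the theorems of [1]. They have one further hypothesis.

* **(H5)** $N_1$ is strongly monotone with constant $\gamma_1$ with respect to $a_1$ and $F_1$ in the first argument. $N_2$ is strongly monotone with constant $\gamma_2$ with respect to $b_2$ and $F_2$ in the second argument.

In place of $k_i$, they use
$$
K_i=\sqrt{1-2(\alpha_i-\beta_i)+L_i^2}+\frac{L_{\eta_i}}{\rho_ir_i}\Big[L_i(1+L_{h_i})+\sqrt{L_i^2-2\rho_i\gamma_i+\rho_i^2A_i^2}\Big].\tag{4.5}
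$$
This is the hypothesis and these are the constants that occur in the proof in [1]; see (4.14) there. The printed statement differs in two ways:

* **(a)** it omits the factor $\rho_i^2$ in (4.5);
* **(b)** it imposes the monotonicity of $N_2$ in the first argument, with respect to $a_2$ and $F_2$.

**Corollary 4.4** ([1, Theorems 4.4 and 4.5], with (a) and (b) corrected). *Assume (H1)–(H5) and*
$$\max\{K_1,K_2\}<1,\qquad V_1V_2<(1-K_1)(1-K_2).\tag{4.6}$$
*Then (4.1) has a unique solution. Algorithm 4.1 converges strongly to it if*
$$\sup_n\max\{1-(1-K_1)\sigma_n+V_2\delta_n,\ 1-(1-K_2)\delta_n+V_1\sigma_n\}<1.\tag{4.7}$$
*Algorithm 4.2 is well defined, and it converges strongly to the solution if*
$$\sup_n\max\Big\{\frac{1-\sigma_n}{1-K_1\sigma_n},\frac{1-\delta_n}{1-K_2\delta_n}\Big\}+\sup_n\max\Big\{\frac{V_1\sigma_n}{1-K_1\sigma_n},\frac{V_2\delta_n}{1-K_2\delta_n}\Big\}<1.\tag{4.8}$$

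*Proof.* By (H5) and the Cauchy–Schwarz inequality, $\gamma_i\le A_iL_i$. So the last square root in (4.5) is at least $|\rho_iA_i-L_i|$, and the bracket is at least $L_{h_i}L_i+\rho_iA_i$. Since also $\beta_i>0$, we get $k_i\le K_i$. Thus (4.6) implies (4.3).

The left sides of (4.7) and (4.8) are each at least $\sup_n\max\{1-\sigma_n,1-\delta_n\}=1-\tau$. Either condition therefore gives $\tau>0$, and Theorem 4.3 applies. $\square$

The following example shows that neither correction can be left out.

**Example 4.5.** Let $H=\mathbb R$. For $i\in\{1,2\}$, take
$$a_i=b_i=h_i=M_i=I,\qquad \eta_i(x,y)=x-y,\qquad p_i=0,\qquad \rho_i=5,$$
$$f_i(x)=\tfrac{99}{100}x,\qquad g_i(x)=-\tfrac1{100}x,$$
where $I$ is the identity, and use the best constants for these maps. Then $F_i=I$, $L_i=r_i=1$, $J_i=I/6$, and the first square root in (4.5) equals $1/5$. In both cases below, $N_1$ does not depend on its second argument, so we may take $V_1=L_{N_{12}}=10^{-4}$.

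*Case 1: (a) is left uncorrected.* Let $N_1(u,v)=10u$ and $N_2(u,v)=10(u+v)$, so that $A_i=\gamma_i=V_2=10$. The monotonicity of $N_2$ holds in both arguments. The printed constants are
$$K_1=K_2=\tfrac15+\tfrac15\big(2+\sqrt{1-100+100}\big)=\tfrac45.$$
They satisfy (4.6), and they satisfy (4.7) for $\sigma_n=1/2$ and $\delta_n=1/200$. However, $T_1(x,y)=-49x/6$. With zero errors, Algorithm 4.1 gives $x_{n+1}=-43x_n/12$, which diverges for $x_0\ne0$. In particular, Theorem 4.4 of [1] is false as printed.

*Case 2: (a) is corrected but (b) is not.* Let $N_1(u,v)=u/5$ and $N_2(u,v)=5u/2-v$. Then $A_1=\gamma_1=1/5$, $A_2=1$, and $V_2=5/2$. The operator $N_2$ is strongly monotone in the first argument with $\gamma_2=5/2$. Formula (4.5) gives $K_1=3/5$ and $K_2=4/5$, so (4.6) holds. But (4.1) reduces to $6x/5=0$ and $5x/2=0$, and every point $(0,y)$ is a solution.

**Remark 4.6.** Theorem 4.3 does not use (H5), and it replaces $K_i$ by the smaller constant $k_i$. It also replaces the step conditions (4.7) and (4.8) by $\tau>0$. The additional step condition (4.21) of [1], imposed there to make the implicit iteration well defined, is not needed.
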